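\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hl}{\widehat\ell}
\newcommand{\Real}{\operatorname{Re}}

\title{Minimax-Debiased Pseudo-Marginal MCMC:\\
Sharp Budgets for Generalised Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pseudo-marginal sampler that exponentiates a simulated loss has the wrong
target. For learning rate $\beta$ and $M$ loss evaluations per proposal, the
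Bessel correction of Lu, Lee and Nicholls reduces the total-variation error to
$O(\beta^3/M^2)$. We determine how small any correction can make this error,
under a weaker assumption than theirs. If $s$ is the cumulant scale of one
evaluation and $M+1\ge2\beta s$, the minimax error equals the Bessel function
$J_{M+1}(2\beta s)$ up to factors polynomial in $M$. The budget $2\beta s$ is
a sharp threshold: above it the error is exponentially small, and below it no
weight gives uniform convergence. The weight attaining this rate comes from
one Toeplitz linear system and is exact for Gaussian noise. For nonnegative
weights the sharp threshold is $\beta s\log(\beta s)$. With a fixed number $K$
of randomised quasi-Monte Carlo blocks, the known rate $\delta^{3/2}$ in the
log-weight variance bound $\delta$ becomes $\delta^{(K+1)/2}$. In the usual
regime of bounded log-weight variance, the gain in accuracy has no asymptotic
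cost in weight variability.
\end{abstract}

\section{Introduction}

Pseudo-marginal MCMC \citep{beaumont,andrieu} replaces an unnormalised density
by a random weight and samples from the density proportional to the mean of
that weight. Negative weights can be accommodated by recording their signs
\citep{lyne}. The accuracy of the target is therefore governed by the bias of
the weight.

This matters in generalised Bayesian inference \citep{bissiri}, where the
posterior is
\begin{equation}\label{eq:post}
 \pi_n(d\theta)\propto\exp\{-\beta_n\ell_n(\theta)\}\,\pi_0(d\theta)
\end{equation}
for a loss $\ell_n$ and a learning rate $\beta_n$, usually of the order of the
sample size $n$. Often only unbiased simulations of $\ell_n(\theta)$ are
available \citep{frazier}, and the exponential of their average is biased.

In their Theorem~1, \citet{lu} bound the resulting total-variation (TV) error
when each proposal is given $M$ evaluations. For ordinary Monte Carlo (MC) it
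is $O(\beta_n^2/M)$ without correction. It falls to $O(\beta_n^3/M^2)$ when the
weight is multiplied by a Bessel function of the variance between $K$ blocks.
The corrected target thus converges if $M/n^{3/2}\to\infty$. For randomised
quasi-Monte Carlo (RQMC) their two rates are $\delta$ and $\delta^{3/2}$, where
$\delta$ bounds the order of the log-weight variance. These are upper bounds
for two particular weights. They leave open what budget is necessary and what
accuracy a given budget allows.

We answer both questions. Let $s$ be the scale on which the cumulants of one
evaluation grow (Assumption~\ref{ass}), and put $r=\beta_ns$. There are three
results. First, the least worst-case TV error over all weights is
$J_{M+1}(2r)$, up to polynomial factors, when $M+1\ge2r$, and the critical
budget is $2r$. So a budget \emph{linear} in $n$ gives an error $e^{-cn}$, and
at fixed $n$ the order $M^{-2}$ improves to $\exp\{-M\log M+O(M)\}$. Second,
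for nonnegative weights the critical budget is $r\log r$. Allowing signs thus
saves a factor asymptotic to $\tfrac12\log r$. Third, at the budget
$M\asymp n^2$ used to keep the log-weight variance bounded, an averaged form of
our signed weight is asymptotically equivalent to the ideal positive weight
that knows the noise variance.

Section~\ref{sec:blocks} sets out the block model and Section~\ref{sec:con}
constructs the weight. Section~\ref{sec:theory} states the results, with
earlier work compared in Section~\ref{sec:related}.
Section~\ref{sec:disc} discusses limitations. The longer proofs are in the
appendices.

\section{Block Estimates and Their Cumulants}\label{sec:blocks}

We omit the subscript $n$ where it plays no role. At each $\theta$ we observe
$K\ge2$ i.i.d.\ block estimates $\hl^{(1)},\dots,\hl^{(K)}$ with mean
$\ell(\theta)$. Each uses $B$ evaluations, so $M=KB$. For MC we may take $B=1$
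and $K=M$. Write $X_k=\hl^{(k)}-\ell(\theta)$, and let $\chi_j(\theta)$ be the
$j$th cumulant of $X_1$.

\begin{assumption}[Square-summable cumulants]\label{ass}
There are $s>0$ and $A<\infty$ such that, for $\pi_0$-almost every $\theta$,
all moments of $X_1$ exist and
\[
 \sum_{j\ge2}f_j^2\le A^2,\qquad f_j=\frac{\chi_j(\theta)}{j!\,s^j}.
\]
\end{assumption}

The assumption persists if $s$ is increased. Put $f(t)=\sum_{j\ge2}f_jt^j$.
Then $e^f$ is analytic in the unit disc, with Taylor coefficients
$\E X_1^j/(j!s^j)$. Hence $\E\cosh(tX_1/s)<\infty$ for $0\le t<1$. By dominated
convergence and Cauchy--Schwarz,
\begin{equation}\label{eq:mgf}
 \E e^{tX_1/s}=e^{f(t)},\qquad
 |f(t)|\le\frac{A|t|^2}{\sqrt{1-|t|^2}},\qquad t\in\mathbb C,\ |t|<1.
\end{equation}

Assumption~B.1 of \citet{lu} asks that the cumulant generating function (cgf)
of a standardised error be analytic near $\{|t|\le\eta\}$ and uniformly bounded
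there by $C_\varphi$. For MC this is the error of one evaluation, whose
standard deviation is at most some $\bar\sigma$. For RQMC it is the block
error, whose variance is at most some $\bar v_B$. By Parseval's identity, their
assumption implies ours with
\begin{equation}\label{eq:dict}
 (s,A)=\Bigl(\frac{\bar\sigma}{\eta B},\,BC_\varphi\Bigr)\ \text{ for MC blocks},
 \qquad
 (s,A)=\Bigl(\frac{\bar v_B^{1/2}}{\eta},\,C_\varphi\Bigr)\ \text{ for RQMC blocks}.
\end{equation}
Throughout,
\[
 r=\beta s,\qquad N=K+1,\qquad x=2r/N .
\]
We write $J_j$ and $I_j$ for the ordinary and modified Bessel functions of the
first kind. For functions of $z$, the norms $\|\cdot\|_2$ and
$\|\cdot\|_\infty$ are taken on the unit circle with normalised arc length.

\section{The Toeplitz Debiasing Construction}\label{sec:con}

\subsection{Weight rules and their targets}

A \emph{weight rule} is a real measurable function $\hZ$ of $\theta$, the $K$
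block estimates and an independent random variable. It may depend on $\beta$,
$s$, $A$ and the prior. Metropolis--Hastings is run with $|\hZ|$ in place of
$e^{-\beta\ell(\theta)}$, keeping the current weight on rejection, and output
averages are reweighted by sign. As in \citet[Section~4.1]{lu}, the target of
these averages is
\[
 \pi_{n,M}(d\theta)=\frac{w(\theta)\,\pi_n(d\theta)}{\E_{\pi_n}w},
 \qquad w(\theta)=e^{\beta\ell(\theta)}\,\E\hZ .
\]
If $0<w_-\le w\le w_+$ almost everywhere, then
\begin{equation}\label{eq:tv}
 \|\pi_{n,M}-\pi_n\|_{\TV}
 =\E_{\pi_n}\bigl(1-w/\E_{\pi_n}w\bigr)_+\le1-w_-/w_+ .
\end{equation}

\subsection{Bias identity for complex coefficients}

Any polynomial that approximates $e^{rz}$ in relative error on the unit disc
gives a weight with small bias.

\begin{proposition}[Polynomial debiasing]\label{prop:id}
Let $P$ be a real polynomial of degree at most $K$ and put
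$h(z)=e^{-rz}P(z)-1$. Suppose that $h(z)=O(z^3)$ at zero and
$\|h\|_\infty<1$. Factorise $P(z)=\prod_{k=1}^K(1+rc_kz)$, allowing $c_k=0$,
and set
\begin{equation}\label{eq:Z}
 \hZ=\Real\exp\Bigl(-\beta\sum_{k=1}^Kc_k\hl^{(k)}\Bigr).
\end{equation}
Then $w\equiv1$ for Gaussian blocks of any variance. Under
Assumption~\ref{ass}, $e^{\beta\ell(\theta)}\E|\hZ|$ is essentially bounded in
$\theta$, $w>0$, and
\begin{equation}\label{eq:transfer}
 |\log w(\theta)|\le\frac{A\,\|h'\|_2}{1-\|h\|_\infty}.
\end{equation}
\end{proposition}

\begin{proof}
By the maximum principle $P$ has no zero in the closed unit disc, so
$r|c_k|<1$. The power sums $S_j=\sum_k(-rc_k)^j$ are real, and on that disc
\begin{equation}\label{eq:logder}
 -\sum_{j\ge1}S_jz^j=\frac{zP'(z)}{P(z)}=rz+\frac{zh'(z)}{1+h(z)} .
\end{equation}
The last term is $O(z^3)$, so $\sum_kc_k=1$ and $\sum_kc_k^2=0$. This proves
the Gaussian claim.

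In general, $e^{\beta\ell}\hZ=\Real\exp(-\beta\sum_kc_kX_k)$. Independence and
\eqref{eq:mgf} give
$e^{\beta\ell}\E|\hZ|\le\exp\{\sum_kf(-r\Real c_k)\}$, which is bounded in
$\theta$. They also give
\[
 w=\Real\exp\Bigl\{\sum_kf(-rc_k)\Bigr\}=\exp\Bigl(\sum_{j\ge2}f_jS_j\Bigr)>0 .
\]
By \eqref{eq:logder} and Parseval,
$\sum_{j\ge2}S_j^2=\|h'/(1+h)\|_2^2$. Cauchy--Schwarz now gives
\eqref{eq:transfer}.
\end{proof}

\subsection{Choice of polynomial}\label{sec:choice}

Define $P_{K,r}(z)=\sum_{j=0}^Kp_jz^j$ by
\begin{equation}\label{eq:toep}
 p_0=1,\quad p_1=r,\quad p_2=\frac{r^2}2,\qquad
 \sum_{j=0}^K(-1)^{i-j}I_{i-j}(2r)\,p_j=0,\quad i=3,\dots,K .
\end{equation}
The numbers $(-1)^jI_j(2r)$ are the Fourier coefficients of the positive
function $e^{-2r\cos\phi}$. The Toeplitz matrix is therefore positive definite
and the solution is unique. These are the normal equations for minimising
$\|h\|_2$ subject to $h=O(z^3)$.

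We call \eqref{eq:Z} with $P=P_{K,r}$ the \emph{Toeplitz weight}. Its
coefficients are computed once, after which each weight takes $O(K)$
operations. For $K=2$ the coefficients are $(1\pm\mathrm i)/2$, and the weight
coincides with the two-block Bessel weight of \citet{lu}.

The obvious alternative is the Taylor polynomial $P(z)=e_K(rz)$, where
$e_K(\zeta)=\sum_{j\le K}\zeta^j/j!$. Its coefficients $c_k$ do not depend on
$r$, so it can be used when no bound on $s$ is known. Here
$h'(z)=-r^Nz^Ke^{-rz}/K!$, so $\|h\|_\infty\le\varepsilon$ and
$\|h'\|_2\le N\varepsilon$ with $\varepsilon=r^Ne^r/N!$. Along $K\sim Cr$,
however, $\varepsilon$ decays exponentially only if $\log C>1+1/C$, that is,
$C>3.59\ldots$. The system \eqref{eq:toep} reaches the optimal constant $2$.

\section{Minimax Accuracy, Sharp Budgets, and Signs}\label{sec:theory}

The \emph{error} of a rule is $\min\{1,\|\pi_{n,M}-\pi_n\|_{\TV}\}$, and is
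taken to be one if $\pi_{n,M}$ is undefined. Let $\cE(K,r,A)$ be the infimum of
those $\epsilon$ with the following property: for every prior, some weight rule
has error at most $\epsilon$ for all losses and block laws that satisfy
Assumption~\ref{ass} and make \eqref{eq:post} proper. Define $\cE^+(K,r,A)$ in
the same way using only nonnegative rules. Rescaling the loss shows that both
depend on $(\beta,s)$ only through $r$. Both are nondecreasing in $r$.

Our upper bounds use rules that ignore $\theta$ and the prior. Our lower bounds
already hold for the uniform prior on two points.

\subsection{Budget and rate for signed weights}

For $0<x\le1$ let
\[
 \Omega(x)=\frac{x\exp\sqrt{1-x^2}}{1+\sqrt{1-x^2}} .
\]
This function increases strictly to $\Omega(1)=1$, and
$x\le\Omega(x)\le ex/2$. Lemma~\ref{lem:bessel} shows that $J_N(2r)$ lies
between $\Omega(x)^N/(5\sqrt N)$ and $\Omega(x)^N$.

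\begin{theorem}[Minimax rate and sharp threshold]\label{thm:main}
Let $K\ge2$, $N=K+1$, $r=\beta s>0$ and $x=2r/N$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Toeplitz weight.} Suppose that $x<1$ and
$\Delta:=N\Omega(x)^N/(1-x)\le1/2000$. Then $P_{K,r}$ satisfies the conditions
of Proposition~\ref{prop:id}. Under Assumption~\ref{ass},
\[
 |\log w|\le3A\Delta,\qquad\|\pi_{n,M}-\pi_n\|_{\TV}\le6A\Delta .
\]
\item \textbf{Minimax rate.} If $A\ge5$ and $N\ge2r$, then
\[
 \frac{J_N(2r)}{32N}\ \le\ \cE(K,r,A)\ \le\ 2000\,A\,N^{5/2}J_N(2r).
\]
\item \textbf{Below the threshold.} If $A\ge5$, $0<\gamma<1$ and
$K\le2(1-\gamma)r$, then $\cE(K,r,A)\ge\gamma^3/384$.
\end{enumerate}
In particular, fix $A\ge5$ and let $K\to\infty$ with $2r/K\to x_0\in(0,\infty)$.
If $x_0<1$ then $\cE^{1/K}\to\Omega(x_0)<1$. If $x_0>1$ then $\liminf\cE>0$.
\end{theorem}

\begin{proof}
The details are in Appendix~\ref{app:main}. Both directions use
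$G(z)=e^{r(z-1/z)}=\sum_jJ_j(2r)z^j$, which has modulus one on the unit circle.
Lemma~\ref{lem:poly} solves \eqref{eq:toep} by a Neumann series whose size is
that of the tail of $G$. For the lower bounds, Lemma~\ref{lem:family} gives a
segment of admissible laws along which $\beta\ell$ covers $[-2r,2r]$ and the
mean of any weight is a polynomial of degree at most $K$. Testing that
polynomial against $z^Ne^{2rz}$ produces $J_N(2r)$. Locating its roots gives
part~(c).
\end{proof}

\begin{corollary}[MC and RQMC rates]\label{cor}
Suppose Assumption~B.1 of \citet{lu} holds and $M_n\to\infty$. Use the Toeplitz
weight with $s$ from \eqref{eq:dict}.
\begin{enumerate}[label=(\alph*)]
\item \textbf{MC with $K=M_n$.} Let $r_n=\beta_n\bar\sigma/\eta$. If
$M_n\ge(2+\gamma)r_n$ for a fixed $\gamma>0$, then
\[
 \|\pi_{n,M_n}-\pi_n\|_{\TV}
 =O\biggl\{M_n\,\Omega\Bigl(\frac{2r_n}{M_n+1}\Bigr)^{M_n+1}\biggr\}.
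\]
This is $O(e^{-cM_n})$ for some $c=c(\gamma)>0$, and also
$O\{M_n(er_n/M_n)^{M_n+1}\}$.
\item \textbf{MC with fixed $K$.} If $\beta_n^{K+1}/M_n^K\to0$, the error is
$O(\beta_n^{K+1}/M_n^K)$.
\item \textbf{RQMC with fixed $K$.} Let
$\bar v_B=CB^{-\alpha}\{\log(2+B)\}^{d-1}$ and
$\delta_n=\beta_n^2M_n^{-\alpha}\{\log(2+M_n)\}^{d-1}$. If $\delta_n\to0$, the
error is $O(\delta_n^{(K+1)/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a). In (a), $A=C_\varphi$ and
$x\le2/(2+\gamma)$, so $\Delta\to0$. In (b), $A=O(M_n)$ and
$r=O(\beta_n/M_n)\to0$. In (c), $A=C_\varphi$ and $r=O(\delta_n^{1/2})\to0$. In
the last two cases $\Delta=O(r^{K+1})$.
\end{proof}

Setting $K=2$ in (b) and (c) recovers the corrected rates of \citet{lu}, which
are the same for every fixed $K$. Table~\ref{tab} collects the comparison.

The lower bounds are not an artefact of weakening their assumption.
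Appendix~\ref{app:within} shows that they hold under their Assumption~B.1, for
suitable $\eta$ and $C_\varphi$, with $r$ multiplied by a factor arbitrarily
close to one. Hence that assumption permits no smaller universal constant than
$2$ in (a), and no larger exponent than $(K+1)/2$ in (c).

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lccc@{}}
\toprule
Weight & MC error & Sufficient MC budget & RQMC error\\
\midrule
Uncorrected \citep{lu} & $\beta_n^2/M$ & $M\gg n^2$ & $\delta_n$\\
Bessel \citep{lu} & $\beta_n^3/M^2$ & $M\gg n^{3/2}$ & $\delta_n^{3/2}$\\
Toeplitz, fixed $K$ & $\beta_n^{K+1}/M^K$ & $M\gg n^{1+1/K}$
 & $\delta_n^{(K+1)/2}$\\
Nonnegative, $K=M$ & $r_ne^{-tM/r_n}$ & $(1+\gamma)r_n\log r_n$ (sharp) & \\
Toeplitz, $K=M$ & $M^{3/2}J_{M+1}(2r_n)$ & $(2+\gamma)r_n$ (sharp) & \\
\bottomrule
\end{tabular}
\caption{Orders of the TV bounds when $\beta_n\asymp n$, so that
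$r_n\asymp n$. The constants $\gamma>0$ and $t<1$ are arbitrary.}\label{tab}
\end{table}

\subsubsection{Related work on debiasing and approximation}\label{sec:related}

The closest result is Theorem~1 of \citet{lu}, whose Bessel factor goes back to
\citet{ceperley}. Their proof represents the weight as an average of
exponentials like \eqref{eq:Z} over coefficients with $\sum c_k=1$ and
$\sum c_k^2=0$. That representation is our starting point. Complex arguments
were used earlier to estimate entire functions of a normal mean without bias
\citep{stefanski}. For data subsampling, \citet{quiroz19} obtain error
$O(M^{-2})$ at fixed $n$ from a positive variance correction, and \citet{zhao}
give TV bounds for non-smooth losses.

Poisson estimators \citep{wagner,beskos,quiroz21} and Russian roulette
\citep{lyne} are exactly unbiased, but have no deterministic bound on their
cost. Once such an estimator is capped at $K$ block estimates it is a weight
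rule, and Theorem~\ref{thm:main}(b,c) applies whatever centring or pilot stage
it uses. \citet{jin} set negative Poisson estimates of path integrals to zero
and prove that the bias is exponentially small. \citet{jacob} use a
contamination argument to show that nonnegative unbiased estimation is
impossible without restrictions on the noise. Theorem~\ref{thm:pos} builds on
these two ideas and makes the resulting bounds meet. We know of no earlier
determination of either threshold, or of the exponent $\Omega$, for this
problem.

Several tools come from approximation theory. Complex nodes with prescribed
power sums, of which the Taylor choice in Section~\ref{sec:choice} is an
instance, are studied by \citet{danchenko} and \citet{chunaev}.
\citet{pritsker} treat approximation by $e^{-Kz}P(z)$, $\deg P\le K$, using
potential theory. The critical radius $1/2$ for discs in that theory is the
analytic counterpart of our constant $2$. Solving a finite Toeplitz system by a
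series in Hankel operators is a classical device associated with
\citet{baxter}. The polynomial dependence of an expectation on the sampling law
is due to \citet{halmos} and underlies many bias lower bounds \citep{jiao}.
\citet{aggarwal} give sharp bounds for polynomial approximation of exponentials
in absolute error. Posterior accuracy requires relative error.

\subsection{Budget for nonnegative weights}

Nonnegative weights avoid sign reweighting. The next theorem gives the price.

\begin{theorem}[Sharp threshold without signs]\label{thm:pos}
Let $A\ge5$.
\begin{enumerate}[label=(\alph*)]
\item For each $t\in(0,1)$ there are $C$ and $r_0$, depending only on $(t,A)$,
such that $\cE^+(K,r,A)\le Cre^{-tK/r}$ for all $r\ge r_0$ and all $K$.
\item If $K\ge2r\log r$, then $\cE^+(K,r,A)\ge re^{-K/r}/200$.
\item If $0<\gamma<1$, $r\ge\max(8,1/\gamma)$ and $K\le(1-\gamma)r\log r$, then
$\cE^+(K,r,A)\ge\gamma/32$.
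\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:pos}. The upper bound uses a capped and clipped Poisson
product, centred by a pilot of about $r$ blocks. The lower bounds add a rare
large loss value, which reduces the true weight faster than the mean of any
nonnegative rule can fall.
\end{proof}

Taking $t>1/(1+\gamma)$ in (a) shows that $K\ge(1+\gamma)r\log r$ suffices as
$r\to\infty$, so (c) is sharp. If also $K/(r\log r)\to\infty$, then
$\log\cE^+\sim-K/r$. At fixed $r$, monotonicity gives $\log\cE^+\asymp-K$,
whereas $\log\cE\sim-K\log K$.

\subsection{Weight variability and sign cancellation}\label{sec:var}

Let $\tau^2=\beta^2\chi_2(\theta)/K$ and $\bar X=K^{-1}\sum_kX_k$. With
Gaussian blocks of known variance, the ideal relative weight is
\[
 W_0=\exp(-\beta\bar X-\tau^2/2),
\]
whose second moment is $e^{\tau^2}$. No rule that is unbiased for every
Gaussian mean has a smaller one. To see this, apply Cauchy--Schwarz to $\hZ$
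times the likelihood ratio for shifting the mean by $-\beta\chi_2/K$.

Let $\hZ_R$ be the average of $R$ Toeplitz weights computed from the
\emph{same} blocks, with the coefficients permuted independently and uniformly
at random. It needs no further loss evaluations and has the same mean as $\hZ$.

\begin{proposition}[Asymptotically ideal variability]\label{prop:var}
Fix $A$ and $\Lambda$. There are $C$ and $K_0$ such that, under
Assumption~\ref{ass}, if $K\ge K_0$ and $r^2\le\Lambda K$, then for all
$R\ge1$ and almost every $\theta$,
\[
 \E\bigl(e^{\beta\ell(\theta)}\hZ_R-W_0\bigr)^2\le C\,(R^{-1}+K^{-1/2}),
 \qquad|\E W_0^2-e^{\tau^2}|\le CK^{-1/2}.
\]
\end{proposition}

Appendix~\ref{app:var} contains the proof. As $K,R\to\infty$, the relative
second moment of $\hZ_R$ is $e^{\tau^2}+o(1)$. Since $W_0>0$, the weighted sign
$\E\hZ_R/\E|\hZ_R|$ tends to one uniformly. For MC with $\beta_n\asymp n$ and
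$M_n\asymp n^2$, this weight has TV error $O\{\exp(-cn^2\log n)\}$, compared
with the bound $O(1/n)$ for the Bessel weight.

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:main} and~\ref{thm:pos} give the budgets that are necessary
and sufficient, to leading order, for an accurate target: $2r$ with signs and
$r\log r$ without. They concern the target and say nothing about mixing. At a
linear MC budget $\tau^2$ is typically of order $n$, and the Gaussian bound in
Section~\ref{sec:var} forces exponentially large weight variance.
Proposition~\ref{prop:var} covers the larger budgets at which samplers with
independent auxiliary variables are normally run.

The lower bounds apply to rules that learn about the loss only through the
block values, and are worst-case over block laws. They do not restrict methods
that use gradients or the form of the integrand. We also do not claim that the
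least favourable laws arise from a particular scrambled net.

The Toeplitz weight needs an upper bound on $s$, and for large $r$ the system
\eqref{eq:toep} may need extended precision. We have not tested the weight
numerically. The exact polynomial factor in Theorem~\ref{thm:main}(b) remains
open.

\appendix
\numberwithin{equation}{section}

\section{Signed weights: proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Notation and Bessel bounds}

Write $J_j=J_j(2r)$ and $G(z)=e^{r(z-1/z)}=\sum_{j\in\mathbb Z}J_jz^j$. On the
circle $z=e^{\mathrm i\phi}$ we have $|G|=1$, $|dG/d\phi|\le2r$ and
$\overline G=1/G=\sum_jJ_jz^{-j}$. Also $|J_{-j}|=|J_j|\le1$. For $0<x\le1$ put
\[
 \rho=\frac{x}{1+\sqrt{1-x^2}},\qquad\Omega=\Omega(x)=\rho\,e^{\sqrt{1-x^2}} .
\]
Since $x=2\rho/(1+\rho^2)$,
\begin{equation}\label{eq:rho}
 1-x\le(1-\rho)^2\le1-\rho\le1-\rho^2 .
\end{equation}
The next bounds are classical; the upper one at $j=N$ is Kapteyn's inequality.

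\begin{lemma}\label{lem:bessel}
If $0<x\le1$, then $|J_j|\le\Omega^N\rho^{\,j-N}$ for all $j$, and
$J_N\ge\Omega^N/(5\sqrt N)$.
\end{lemma}

\begin{proof}
On $|z|=1/\rho$ we have $|G|\le e^{r(1/\rho-\rho)}=e^{N\sqrt{1-x^2}}$. Cauchy's
estimate gives the first claim. For the second we use the formula
\citep[Section~8.5]{watson}
\[
 J_N(Nx)=\frac1\pi\int_0^\pi e^{-NF(\phi)}\,d\phi,\qquad
 F(\phi)=\operatorname{arccosh}\frac\omega x-\cos\phi\,\sqrt{\omega^2-x^2},
 \qquad\omega=\frac{\phi}{\sin\phi},
\]
valid for $0<x\le1$. The function
$\operatorname{arccosh}(\omega/x)-\sqrt{\omega^2-x^2}$ equals $-\log\Omega$ at
$\omega=1$. Its derivative $(1-\omega)/\sqrt{\omega^2-x^2}$ is negative for
$\omega>1$. So for $0<\phi\le1$,
\[
 F(\phi)+\log\Omega\le(1-\cos\phi)\,\omega=\phi\tan(\phi/2)\le\phi^2 .
\]
Integrate over $[0,N^{-1/2}]$ and use $\pi^{-1}\int_0^1e^{-u^2}du>1/5$.
\end{proof}

\subsection{Solution of the Toeplitz system and upper bounds}

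\begin{lemma}\label{lem:poly}
If $x<1$ and $\Delta\le1/2000$, then $h=e^{-rz}P_{K,r}-1$ satisfies
$h=O(z^3)$, $\|h\|_\infty\le\Delta$ and $\|h'\|_2\le8\Delta/3$.
\end{lemma}

\begin{proof}
We construct a function $h$ with these bounds and then identify it.

\emph{(1) A contraction.} Let $\kappa=\Omega^N/\{\rho^2(1-\rho^2)\}$. If
$\rho\ge1/50$, then \eqref{eq:rho} and $N\ge3$ give
$\kappa\le2500\Delta/3<1/2$. If $\rho<1/50$, then $\Omega^N\le(e\rho)^3$, so
$\kappa\le e^3\rho/(1-\rho^2)<1/2$.

Let $\Pi_{\le j}$ and $\Pi_{\ge j}$ be the orthogonal projections of $L^2$ of
the circle onto the indicated Fourier modes. Define
\[
 \cH=\Pi_{\le2}\,\overline G\,\Pi_{\ge N},\qquad
 \cH^*=\Pi_{\ge N}\,G\,\Pi_{\le2}.
\]
The matrix entries of $\cH$ are $J_{j-i}$ for $i\le2$ and $j\ge N$. By
Lemma~\ref{lem:bessel},
\[
 |J_{j-i}|\le\kappa(1-\rho^2)\,\rho^{\,2-i}\rho^{\,j-N}.
\]
Suppose $u$ has Fourier coefficients $|u_j|\le a\rho^{\,j-N}$ for $j\ge N$.
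Summing geometric series gives
\begin{equation}\label{eq:contr}
 |(\cH u)_i|\le\kappa a\rho^{\,2-i}\quad(i\le2),\qquad
 |(\cH^*\cH u)_j|\le\kappa^2a\rho^{\,j-N}\quad(j\ge N).
\end{equation}
The function $\Pi_{\ge N}G$ has this property with $a=\Omega^N$. Therefore
$g=-\sum_{m\ge0}(\cH^*\cH)^m\Pi_{\ge N}G$ converges, has only modes $j\ge N$,
and satisfies
\begin{equation}\label{eq:g}
 g-\cH^*\cH g=-\Pi_{\ge N}G,\qquad|g_j|\le\tfrac43\,\Omega^N\rho^{\,j-N}.
\end{equation}

\emph{(2) Bounds.} Set $h=\Pi_{\ge3}(\overline Gg)=\overline Gg-\cH g$. This
function is smooth on the circle and has real Fourier coefficients. It extends
analytically to the disc with $h=O(z^3)$. By \eqref{eq:contr}, \eqref{eq:g} and
\eqref{eq:rho},
\[
 \|h\|_\infty\le\frac43(1+\kappa)\frac{\Omega^N}{1-\rho}
 \le\frac{2\Omega^N}{1-x}\le\Delta .
\]
Projection commutes with $d/d\phi$, and $2r\le N$. Hence
\[
 \|h'\|_2\le2r\|g\|_\infty+\|dg/d\phi\|_\infty
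 \le\frac43\,\Omega^N\sum_{l\ge0}(2N+l)\rho^l
 \le\frac{8N\Omega^N}{3(1-\rho)^2}\le\frac83\,\Delta .
\]

\emph{(3) Identification.} Let $P=e^{rz}(1+h)$, which has no negative modes. By
\eqref{eq:g},
\[
 \Pi_{\ge N}\{G(1+h)\}=\Pi_{\ge N}G+g-\cH^*\cH g=0 .
\]
Since also $P=e^{r/z}G(1+h)$, it has no modes above $K$. So $P$ is a real
polynomial of degree at most $K$, and it begins $1+rz+r^2z^2/2$. Finally, on
the circle,
\[
 e^{-2r\cos\phi}P=e^{-r/z}(1+h)=e^{-r/z}(1-\cH g)+e^{-rz}g .
\]
The first term on the right has only modes at most $2$, and the second has only
modes at least $N$. Modes $3,\dots,K$ therefore vanish, which is
\eqref{eq:toep}. By uniqueness, $P=P_{K,r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and the upper bound in (b)]
Proposition~\ref{prop:id} and Lemma~\ref{lem:poly} give
$|\log w|\le8A\Delta/\{3(1-\Delta)\}\le3A\Delta$. By \eqref{eq:tv} the TV
error is at most $1-e^{-6A\Delta}\le6A\Delta$. This is (a).

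Now let $A\ge5$. Suppose $1-x\ge1/N$, so that $\Delta\le N^2\Omega^N$. Then
$\cE\le400A\Delta$: this follows from (a) if $\Delta\le1/2000$, and from
$\cE\le1$ otherwise. If instead $1-x<1/N$, then
$\Omega^N\ge(1-1/N)^N\ge1/4$. In both cases $\cE\le400AN^2\Omega^N$, and
Lemma~\ref{lem:bessel} gives the stated bound.
\end{proof}

\subsection{A least favourable family and lower bounds}\label{app:lower}

Rescale so that $s=1$ and $\beta=r$, and take the uniform prior on $\{0,1\}$.
Call a law $Q$ with mean $m(Q)$ \emph{admissible} if its cumulants satisfy
Assumption~\ref{ass}. Fix a rule whose error is at most $\epsilon\le1/10$ for
every pair of admissible block laws. All our claimed lower bounds are below
$1/10$, so only such rules need be considered. Let $T_i(Q)$ be the mean weight
at $\theta=i$ when the blocks have law $Q$. These means exist, since otherwise
the error would be one.

\begin{lemma}[From posterior error to bias]\label{lem:two}
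If $Q$ and $Q'$ are admissible and $r|m(Q)-m(Q')|\le1$, then $T_0(Q)$ and
$T_0(Q')$ are nonzero with the same sign, and
\[
 \Bigl|\log\frac{T_0(Q)}{T_0(Q')}+r\{m(Q)-m(Q')\}\Bigr|\le16\epsilon .
\]
\end{lemma}

\begin{proof}
Place $Q$ at $\theta=0$ and $Q'$ at $\theta=1$. The posterior log-odds of $0$
are $-r\{m(Q)-m(Q')\}\in[-1,1]$, so $\pi_n(\{0\})\in[0.26,0.74]$. The mass
$T_0(Q)/\{T_0(Q)+T_1(Q')\}$ differs from this by at most $\epsilon$. It
therefore lies in $[0.16,0.84]$, where the logit function is $8$-Lipschitz.
Hence $T_0(Q)/T_1(Q')$ is positive, and its logarithm is within $8\epsilon$ of
$-r\{m(Q)-m(Q')\}$. Apply this also to the pair $(Q',Q')$ and subtract.
\end{proof}

\begin{lemma}[Two-sided gamma family]\label{lem:family}
Let $A\ge5$ and $D=16\epsilon\lceil2r\rceil$. There is a real polynomial $T$ of
degree at most $K$, positive on $[-1,1]$, such that
\begin{equation}\label{eq:T}
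 |\log T(u)+2ru|\le D,\qquad-1\le u\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For $u=\cos\phi$, let $Q_u$ have density
$\tfrac12(1+u\operatorname{sign}y)\,|y|e^{-|y|}$. Its mean is $2u$. For $|t|<1$
its moment generating function is
\begin{equation}\label{eq:gamma}
 \frac{1+u}{2(1-t)^2}+\frac{1-u}{2(1+t)^2}
 =\frac{(1+te^{\mathrm i\phi})(1+te^{-\mathrm i\phi})}{(1-t^2)^2}.
\end{equation}
Taking logarithms shows that $|f_j|\le6/j$. Thus
$\sum_{j\ge2}f_j^2\le36(\pi^2/6-1)<25$, and $Q_u$ is admissible.

The law $Q_u$ is affine in $u$, so $T_0(Q_u)$ is a polynomial of degree at most
$K$. Its coefficients are finite because the weight is integrable under $Q_0$.
Put $T(u)=T_0(Q_u)/T_0(Q_0)$. Join $0$ to $u$ by $\lceil2r\rceil$ steps of
length at most $1/(2r)$, and apply Lemma~\ref{lem:two} to each step.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
By \eqref{eq:T}, $T(\cos\phi)=e^{-2r\cos\phi}\{1+q(\phi)\}$ with
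$|q|\le e^D-1$. The modes of $T(\cos\phi)$ lie between $-K$ and $K$, so
$z^Ne^{2rz}T(\cos\phi)$ has only positive modes and integrates to zero. Since
$e^{2rz-2r\cos\phi}=G(z)$ on the circle,
\[
 0=\frac1{2\pi}\int_0^{2\pi}z^NG(z)\{1+q(\phi)\}\,d\phi
 =J_{-N}+\frac1{2\pi}\int_0^{2\pi}z^NG(z)q(\phi)\,d\phi .
\]
As $|G|=1$, we get $|J_N|\le e^D-1$. Therefore
$D\ge\log(1+|J_N|)\ge|J_N|/2$. When $2r\le N$ we have $D\le16N\epsilon$, so
$\epsilon\ge J_N/(32N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The polynomial $T$ has at most $K$ roots, none in $[-1,1]$. Write them as
$u_k=(b_k+1/b_k)/2$ with $0<|b_k|<1$. The $b_k$ are closed under conjugation,
and
\[
 \cos\phi-u_k=-(1-b_kz)(1-b_k/z)/(2b_k).
\]
So for $j\ge1$ the $j$th Fourier coefficient of $\log T(\cos\phi)$ is
$-\Sigma_j/j$, where $\Sigma_j=\sum_kb_k^j$ is real. Comparing with
\eqref{eq:T} gives $\Sigma_1\ge r-D$ and $|\Sigma_j|\le jD$ for $j\ge2$. For
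$0<y<1$ it follows that
\[
 0\le\sum_k\Real\frac{1-yb_k}{1+yb_k}
 =\deg T+2\sum_{j\ge1}(-y)^j\Sigma_j
 \le K-2yr+\frac{2Dy}{(1-y)^2}.
\]
Take $y=1-\gamma/2$. Then $2yr-K\ge\gamma r$, so $D\ge\gamma^3r/8$. Since
$r\ge K/2\ge1$, we also have $D\le48r\epsilon$. Hence
$\epsilon\ge\gamma^3/384$.
\end{proof}

The limit statements in Theorem~\ref{thm:main} follow from (b), (c) and
Lemma~\ref{lem:bessel}.

\subsection{Lower bounds under the standardised cgf condition}\label{app:within}

Apart from admissibility, Appendix~\ref{app:lower} uses only that $Q_u$ is
affine in $u$ with mean $2u$. Both properties survive convolution with
$\cN(0,v)$. The convolved laws have variances $v+6-4u^2\in[v+2,v+6]$. By
\eqref{eq:gamma}, their standardised cgfs are analytic near the disc of radius
$\eta=\sqrt{v+1}$ and bounded on it uniformly in $u$.

These laws therefore satisfy Assumption~B.1 of \citet{lu} with
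$\bar\sigma^2=v+6$, or with $\bar v_B=v+6$ when read as block laws. The lower
bounds hold in that class with $r$ replaced by
\[
 \beta=\sqrt{\frac{v+1}{v+6}}\;\frac{\beta\bar\sigma}{\eta}.
\]
The square root tends to one as $v\to\infty$. Rescaling the loss gives any
other value of $\bar\sigma$ or $\bar v_B$. For fixed $K$ and $r\to0$ we have
$J_N(2r)\asymp r^{K+1}$, which matches the order in Corollary~\ref{cor}(c).

\section{Nonnegative weights: proof of Theorem~\ref{thm:pos}}\label{app:pos}

\subsection{Upper bound}

Fix $t_1\in(t,1)$ and rescale so that $s=t_1$ and $\beta=r/t_1$. Choose
$r_0\ge1$ so that $(1-2\beta^{-1/2})t_1\ge t$ for $r\ge r_0$. Let
$a=A/\sqrt{1-t_1^2}$. By \eqref{eq:mgf} and convexity of the cgf,
$\E e^{\zeta X_1}\le e^{a|\zeta|}$ for real $|\zeta|\le1$. Put
\[
 m=\lceil\beta\rceil\le2\beta,\qquad y=\beta^{-1/2},\qquad
 L=(1-2y)K/\beta-(2a+3),\qquad\lambda=\beta L .
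\]
Since $L\ge tK/r-(2a+3)$, it suffices to prove
\begin{equation}\label{eq:posgoal}
 \cE^+\le(2+me^{2a})\,e^{-L}.
\end{equation}
This is trivial if $L\le\log2$. Assume $L>\log2$, which implies $K>m$.

Let $\widetilde\ell$ be the mean of the first $m$ blocks, and draw
$\nu\sim\operatorname{Poisson}(\lambda)$ independently. Set $\hZ=0$ if
$\nu>K-m$, and otherwise
\[
 \hZ=e^{-\beta\widetilde\ell}\prod_{i=1}^{\nu}
 \Bigl(1-\frac{\hl^{(m+i)}-\widetilde\ell}{L}\Bigr)_+ .
\]
The pilot error $V=\widetilde\ell-\ell$ satisfies
$\E e^{\zeta V}\le e^{a|\zeta|}$ for $|\zeta|\le m$. With $X$ an independent
block error, define
\[
 H=\E\{(X-L-V)_+\mid V\},\qquad
 \mu=\beta\,\E\{(L+V-X)_+\mid V\}=\lambda+\beta V+\beta H .
\]
Given $V$, each factor in the product has mean $\mu/\lambda$. Hence
\begin{equation}\label{eq:wpos}
 w=\E\Bigl[e^{-\beta V-\lambda}\sum_{j\le K-m}\frac{\mu^j}{j!}\Bigr]
 =\E\bigl[e^{\beta H}\,\mathbf 1\{\nu'\le K-m\}\bigr],
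\end{equation}
where $\nu'$ is Poisson with mean $\mu$ given $V$. The inequality
$u_+\le\log(1+e^u)$ and Jensen's inequality give
\[
 0\le H\le\log(1+e^{a-L-V}),\qquad
 \mu\le\beta\log(1+e^{a+L+V})\le\lambda+\beta(a+1+|V|).
\]

The binomial theorem bounds $w$ from above:
\[
 w\le\E(1+e^{a-L-V})^m\le(1+e^{2a-L})^m\le\exp(me^{2a-L}).
\]
For a lower bound, use $H\ge0$ in \eqref{eq:wpos}, Markov's inequality for
$(1+y)^{\nu'}$, and $\log(1+y)\ge y-y^2/2$. Since
$\E e^{y\beta|V|}\le2e^{y\beta a}$,
\[
 1-w\le(1+y)^{-(K-m)}\E e^{y\mu}
 \le2\exp\bigl[-y\{K-m-\lambda-(2a+1)\beta\}+y^2K/2\bigr].
\]
The expression in braces is at least $2yK$. Therefore
$1-w\le2e^{-3K/(2\beta)}\le2e^{-L}$. Inserting the two bounds on $w$ into
\eqref{eq:tv} proves \eqref{eq:posgoal}. \qed

\subsection{Lower bounds}

Use the setting of Appendix~\ref{app:lower} with a nonnegative rule. Let $y>0$
and $p>0$ satisfy $pe^y\le1/2$ and $rpy\le1$. Set
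\[
 Q'=\cN(0,1),\qquad Q=(1-p)\,\cN(0,1)+p\,\cN(y,1).
\]
The centred cgf of $Q$ is $\zeta^2/2+\log\{1+p(e^{y\zeta}-1)\}-py\zeta$. On
$|\zeta|\le1$ it is analytic and bounded by $\tfrac12+\log2+\tfrac12$. By
Parseval, $Q$ is admissible, and so is $Q'$.

Since $Q\ge(1-p)Q'$ as measures and the weight is nonnegative,
$T_0(Q)\ge(1-p)^KT_0(Q')$. Lemma~\ref{lem:two} and the bound
$\log(1-p)\ge-p-p^2$ then give
\begin{equation}\label{eq:contam}
 16\epsilon\ge p\,(ry-K-Kp).
\end{equation}

For (b), take $y=1+K/r$ and $p=e^{-y}/2$. Because $y\ge2\log r$, we have
$rpy=\tfrac12(re^{-y/2})(ye^{-y/2})\le1$. Also $Kp\le rye^{-y}/2\le r/2$. So
\eqref{eq:contam} gives $\epsilon\ge pr/32=re^{-K/r}/(64e)$, and $64e<200$.

For (c), take $y=\log r$ and $p=1/(r\log r)$. Then $pe^y\le1/2$, $rpy=1$,
$Kp\le1-\gamma$ and $p\le\gamma/2$. So \eqref{eq:contam} gives
$16\epsilon\ge1-(1-\gamma)(1+p)\ge\gamma/2$. \qed

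\section{Weight variability: proof of Proposition~\ref{prop:var}}\label{app:var}

All implied constants depend only on $A$ and $\Lambda$. For large $K$ we have
$r\le N/10$ and $\Delta\le2N(er/N)^N\le1/2000$.

\emph{(1) The coefficients satisfy $|c_k|\le10/N$.} The Taylor remainder obeys
$|e^\zeta-e_K(\zeta)|\le e^{|\zeta|}(e|\zeta|/N)^N$. Together with
Lemma~\ref{lem:poly}, this gives
\[
 \|P_{K,r}-e_K(r\,\cdot)\|_\infty\le3Ne^r(er/N)^N .
\]
On the disc of radius $R_0=N/(10r)\ge1$, a polynomial of degree at most $N$ is
bounded by $R_0^N$ times its maximum on the unit circle. Using the remainder
bound again, we obtain
\[
 |e^{-rz}P_{K,r}(z)-1|\le4Ne^{N/5}(e/10)^N<1,\qquad|z|\le R_0 .
\]
So $P_{K,r}$ has no zeros in this disc, which proves the claim.

\emph{(2) Second moments.} Note that $\tau^2=2f_2r^2/K\le2A\Lambda$, and that
$f(t)=f_2t^2+O(|t|^3)$ for $|t|\le1/2$. Hence, for large $K$ and all complex
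$d_k$ with $|d_k|\le20/K$,
\begin{equation}\label{eq:second}
 \E\exp\Bigl(-\beta\sum_kd_kX_k\Bigr)
 =\exp\Bigl\{\frac{K\tau^2}2\sum_kd_k^2+O(K^{-1/2})\Bigr\}.
\end{equation}
For a permutation $\varsigma$, let
$W_\varsigma=\exp(-\beta\sum_kc_{\varsigma(k)}X_k)$. Using $\sum c_k=1$ and
$\sum c_k^2=0$ in \eqref{eq:second} shows that $\E W_0^2$ and
$\E W_\varsigma W_0$ both equal $e^{\tau^2}+O(K^{-1/2})$. It also shows that
\[
 \E(W_\varsigma\overline{W_{\varsigma'}}\mid\varsigma,\varsigma')
 =e^{\tau^2U}+O(K^{-1/2}),\qquad
 U=K\sum_kc_{\varsigma(k)}\overline{c_{\varsigma'(k)}},\qquad|U|\le100 .
\]
For independent uniform permutations, $\E U=1$. The variance formula for
sampling without replacement gives
\[
 \E|U-1|^2=\frac{K^2}{K-1}\Bigl(\sum_k|c_k-1/K|^2\Bigr)^2=O(1/K).
\]
Thus $\E W_\varsigma\overline{W_{\varsigma'}}=e^{\tau^2}+O(K^{-1/2})$, while
$\E|W_\varsigma|^2=O(1)$.

Let $W$ be the average of $W_\varsigma$ over the $R$ permutations. Expanding
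the square gives $\E|W-W_0|^2=O(R^{-1}+K^{-1/2})$. Since
$e^{\beta\ell}\hZ_R=\Real W$ and $W_0$ is real, the proposition follows. \qed

\end{document}
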